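# A Short Proof of Devroye's Bound for the Uniform Deviation of Empirical Measures

Claude

*Autonomous unpublished manuscript*

Let $\mu_n$ be the empirical measure of $n$ independent observations from a probability measure $\mu$ on $R^d$. Let $\mathcal A$ be a class of Borel sets satisfying the usual measurability conditions, and let $s(\mathcal A,m)$ be the largest number of subsets that $\mathcal A$ can cut out of $m$ points. We give a short, self-contained proof that
$$P\Big\{\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|\ge\varepsilon\Big\}\le 4e^{8\varepsilon^2}s(\mathcal A,n^2)\,e^{-2n\varepsilon^2},\qquad \varepsilon>0.$$
This contains Devroye's inequality with its explicit constant. The proof counts the outputs of a rejection sampler, and uses neither symmetrization nor permutations. It also gives the bound $4s(\mathcal A,m)e^{-2n\varepsilon^2}$ for every integer $m\ge 2ne^{4\varepsilon}$.

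*Key words and phrases:* Empirical measure, shatter coefficient, probability inequality, rejection method, coupling.

## 1. INTRODUCTION

Consider independent random vectors $X_1,X_2,\dots$ in $R^d$, each with law $\mu$, and a nonempty class $\mathcal A$ of Borel sets. Writing $I_A$ for the indicator of $A$, put
$$\mu_n(A)=\frac1n\sum_{i=1}^n I_A(X_i),\qquad U_n=\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|.$$
Our subject is tail bounds for $U_n$ that are valid for every $\mu$. The *trace* of $A$ on $x_1,\dots,x_m$ is the vector $(I_A(x_1),\dots,I_A(x_m))$. Let $N_{\mathcal A}(x_1,\dots,x_m)$ count the traces of the members of $\mathcal A$, and let $s(\mathcal A,m)$ be the largest value of this count.

When $\mathcal A$ has one member, Hoeffding [3] gives
$$P\{U_n>\varepsilon\}\le 2e^{-2n\varepsilon^2}.\tag{1.1}$$
Larger classes require some measurability. As in [2], we suppose that, for all sample sizes,

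(i) $\sup_{A\in\mathcal A}|\mu_k(A)-\mu(A)|$,

(ii) $\sup_{A\in\mathcal A}|\mu_k(A)-\mu'_l(A)|$

are measurable functions of the observations. Here $\mu'_l$ is the empirical measure of a second, independent sample of size $l$. Vapnik and Chervonenkis [10] obtained
$$P\{U_n>\varepsilon\}\le 4s(\mathcal A,2n)\,e^{-n\varepsilon^2/8},\tag{1.2}$$
and Devroye recovered the exponent of (1.1).

**THEOREM** (Devroye [2]). *Under* (i) *and* (ii), *for $n\ge1$ and $\varepsilon>0$,*
$$P\{U_n>\varepsilon\}\le 4e^{4\varepsilon+4\varepsilon^2}s(\mathcal A,n^2)\,e^{-2n\varepsilon^2}.\tag{1.3}$$

The proof in [2] first replaces $\mu$ by the empirical measure of $n^2-n$ further observations, controlling the error by Chebyshev's inequality. It then averages over all permutations of the pooled sample and applies a union bound. Each term is estimated by Hoeffding's theorem on sampling without replacement, and finally the errors are balanced.

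Later arguments refine these steps. Leboeuf, LeBlanc and Marchand [6] use exact hypergeometric tails. Catoni [1], whose work is the closest to ours, averages exponential moments over cyclic shifts within $n$ blocks and removes the second sample by Jensen's inequality. His method already avoids sampling without replacement, and it can be adapted to give bounds of the form (1.3). Portier [8] combines Jensen's inequality with random swaps to treat relative deviations. All these arguments have two stages: a symmetry of the pooled sample gives a two-sample inequality, which is then transferred to one sample.

Our proof has neither stage. It draws further observations, but it never forms their empirical measure or rearranges them. It consists of one count, Markov's inequality, and the elementary bound on the moment generating function of a single indicator. The result is somewhat stronger than (1.3).

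**THEOREM.** *Under* (i) *and* (ii), *for $n\ge1$ and $\varepsilon>0$,*
$$P\{U_n\ge\varepsilon\}\le 4e^{8\varepsilon^2}s(\mathcal A,n^2)\,e^{-2n\varepsilon^2}.\tag{1.4}$$
*Moreover, for every integer $m\ge 2ne^{4\varepsilon}$,*
$$P\{U_n\ge\varepsilon\}\le 4s(\mathcal A,m)\,e^{-2n\varepsilon^2}.\tag{1.5}$$

Since $U_n\le1$, only $\varepsilon\le1$ matters, and then $8\varepsilon^2\le4\varepsilon+4\varepsilon^2\le 8$. Thus (1.4) implies (1.3), as well as its version with a universal constant.

*Note.* In (1.5) the number of points is linear in $n$. If $s(\mathcal A,m)\le(1+m)^v$ for all $m$, the factor before the exponential is therefore of order $n^v$, where (1.3) gives $n^{2v}$. For classes of finite Vapnik–Chervonenkis dimension, Talagrand [9] obtains a sharper polynomial factor, with an unspecified constant and a much longer proof.

*Note.* The idea is to let each set $A$ produce, by the rejection method of von Neumann [11], a sample whose law is exponentially tilted towards $A$. All sets use the same candidates and the same coin tosses, as in the correlated sampling of Kleinberg and Tardos [5] and Holenstein [4]. Sets with the same trace then produce the same sample. In any coupling, the integral of the maximum of the densities is at most the expected number of distinct outcomes; see Makur and Singh [7, Section II-B] for finite spaces. These devices are known. What we add is their application to uniform deviations, and everything needed is proved below.

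## 2. PROOF OF THE THEOREM

Fix $\lambda\ge0$ and an integer $m\ge2ne^{\lambda}$. We shall show that
$$E\,e^{\lambda nU_n}\le 4s(\mathcal A,m)\,e^{n\lambda^2/8}.\tag{2.1}$$
Let $\mathcal C$ consist of the members of $\mathcal A$ and their complements. Then $U_n=\sup_{A\in\mathcal C}(\mu_n(A)-\mu(A))$, and $\mathcal C$ has at most $2s(\mathcal A,m)$ traces on $X_1,\dots,X_m$.

Mark each index $i=1,2,\dots$ with probability $e^{-\lambda}$, independently of everything else. Say that $A$ *accepts* $i$ if $i$ is marked or $X_i\in A$. Given $X_i=x$, this has probability $w_A(x)=e^{\lambda(I_A(x)-1)}$. The unconditional probability $p_A=Ew_A(X_1)$ satisfies
$$e^{-\lambda}\le p_A\le e^{\lambda(\mu(A)-1)+\lambda^2/8}.\tag{2.2}$$
The upper bound is Hoeffding's lemma [3]. It holds because $\varphi(t)=\log Ee^{tI_A(X_1)}$ has $\varphi(0)=0$, $\varphi'(0)=\mu(A)$ and $\varphi''=\varphi'(1-\varphi')\le 1/4$.

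Let $S_A$ be the set of the first $n$ indices accepted by $A$. The waiting time $\max S_A$ has mean $n/p_A\le m/2$, so Markov's inequality gives
$$P\{\max S_A\le m\}\ge\tfrac12.\tag{2.3}$$

From now on $S=\{i_1<\dots<i_n\}$ ranges over the $n$-element subsets of $\{1,\dots,m\}$, and $X_S=(X_{i_1},\dots,X_{i_n})$. Conditioning on $X_S=x$ means substituting $x=(x_1,\dots,x_n)$ for $X_S$ and integrating out the marks and the other observations. We have $S_A=S$ exactly when $A$ accepts the indices in $S$ and rejects the other $i_n-n$ indices below $i_n$. By independence,
$$P\{S_A=S\mid X_S=x\}=(1-p_A)^{i_n-n}\prod_{j=1}^n w_A(x_j)=P\{S_A=S\}\prod_{j=1}^n\frac{w_A(x_j)}{p_A}.\tag{2.4}$$

Let $F_S$ be the event that $S_A=S$ for some $A\in\mathcal C$ (for uncountable classes, see the Note below), and define
$$g(x)=\sum_S P\{F_S\mid X_S=x\}.$$
Once the marks are given, the trace of $A$ on $X_1,\dots,X_m$ determines which $S$, if any, equals $S_A$. Hence at most $2s(\mathcal A,m)$ of the events $F_S$ occur together. Each $X_S$ is distributed as $(X_1,\dots,X_n)$, so
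$$E\,g(X_1,\dots,X_n)=\sum_SP\{F_S\}\le 2s(\mathcal A,m).\tag{2.5}$$
On the other hand, $F_S$ contains $\{S_A=S\}$ for every $A\in\mathcal C$. Summing (2.4) over $S$, and using (2.3) and then (2.2), we find
$$g(X_1,\dots,X_n)\ \ge\ \frac12\prod_{j=1}^n\frac{w_A(X_j)}{p_A}\ \ge\ \frac12\,e^{\lambda n(\mu_n(A)-\mu(A))-n\lambda^2/8}.$$
The left side does not depend on $A$. Take the supremum over $A\in\mathcal C$ and then expectations. By (2.5), this proves (2.1).

Markov's inequality turns (2.1) into
$$P\{U_n\ge\varepsilon\}\le 4s(\mathcal A,m)\,e^{-n\lambda\varepsilon+n\lambda^2/8}=4s(\mathcal A,m)\,e^{-2n\varepsilon^2}\,e^{n(4\varepsilon-\lambda)^2/8}.\tag{2.6}$$
The choice $\lambda=4\varepsilon$ gives (1.5).

Inequality (1.4) is trivial if $\varepsilon>1$ or $n\le4$. Otherwise take $m=n^2$ and $\lambda=4\varepsilon(1-2/\sqrt n)$, so that the last factor in (2.6) equals $e^{8\varepsilon^2}$. The condition $m\ge2ne^\lambda$ holds because $1-1/u\le\log u$ and $e^2<8$ give
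$$\lambda\le 2+2\Big(1-\frac4{\sqrt n}\Big)\le 2+2\log\frac{\sqrt n}{4}<\log\frac n2 .$$
This proves the theorem. ∎

*Note.* For countable $\mathcal A$, the sets $F_S$ are plainly measurable. For general $\mathcal A$, assumption (ii) suffices, as follows.

A nonconstant vector $y\in\{0,1\}^m$ is a trace of $\mathcal C$ exactly when the supremum in (ii) equals 1 for the two samples $(X_i:y_i=1)$ and $(X_i:y_i=0)$. This is a measurable condition. List these nonconstant traces, and add the two constant vectors whenever the list then has at most $2s(\mathcal A,m)$ entries. The two constant vectors are either both traces of $\mathcal C$ or both not, so this measurable list contains every trace. It has at most $2s(\mathcal A,m)$ entries.

Now let $F_S$ be the event that, for some listed $y$, the set $S$ consists of the first $n$ indices that are marked or have $y_i=1$. Then $F_S$ contains every $\{S_A=S\}$, and at most $2s(\mathcal A,m)$ of the $F_S$ occur together. The proof used nothing else about these events.

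*Note.* If $N_{\mathcal A}(X_1,\dots,X_m)$ is measurable, it can replace $s(\mathcal A,m)$ in the count leading to (2.5) and in the preceding Note. Thus (1.5), and (1.4) with $m=n^2$, hold with $E\,N_{\mathcal A}(X_1,\dots,X_m)$ in place of $s(\mathcal A,m)$. This recovers the distribution-dependent inequality (2.2) of [2] as well.

## REFERENCES

[1] CATONI, O. (2004). Improved Vapnik Cervonenkis bounds. arXiv:math/0410280.

[2] DEVROYE, L. (1982). Bounds for the uniform deviation of empirical measures. *J. Multivar. Anal.* **12** 72–79.

[3] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[4] HOLENSTEIN, T. (2007). Parallel repetition: simplifications and the no-signaling case. *Proc. 39th ACM Symposium on Theory of Computing*, pp. 411–419.

[5] KLEINBERG, J. AND TARDOS, É. (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* **49** 616–639.

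[6] LEBOEUF, J.-S., LEBLANC, F., AND MARCHAND, M. (2021). Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062.

[7] MAKUR, A. AND SINGH, J. (2023). Doeblin coefficients and related measures. arXiv:2309.08475.

[8] PORTIER, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

[9] TALAGRAND, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** 28–76.

[10] VAPNIK, V. N. AND CHERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.

[11] VON NEUMANN, J. (1951). Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* **12** 36–38.
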